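# Smooth Dynamics Make Off-Policy TD(0) Compatible with Narrow Matérn Kernels and, under Weight Decay, with Fine Overlapping Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

TD(0) with linear function approximation can diverge when the start states of the transitions are not drawn from the steady-state distribution. We show that differentiability of the dynamics can take the place of this requirement. Let the successor state be a continuously differentiable, possibly random, function of the state, and let the expected reward be continuous. Let the start states have a bounded density that is continuous and positive near the successor states. The discount factor may be any number below one. For every sufficiently narrow Matérn kernel of order above $\max\{1,d/2\}$ in dimension $d$, the expected TD(0) iteration converges to the true value function, uniformly on the successor states. For tile coding and grid-based linear interpolation with enough shifted copies of the grid, TD(0) with an arbitrarily small weight decay converges on all sufficiently fine grids, with an error at most proportional to the decay. In both cases a constant learning rate works that depends neither on the dynamics nor on the discount factor. The first result is false for Lipschitz dynamics, and the second is false without weight decay.

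## 1 Introduction

Linear TD(0) converges if the states are sampled from the steady-state distribution of the evaluated policy [17], and there is a corresponding result for kernel features [3]. For other sampling distributions it can diverge [2]. In control applications the steady-state distribution is often useless. If a deterministic system is steered to an equilibrium, this distribution is a point mass, and any data set that covers the state space is far from it.

Schoknecht and Merke [13] proposed to regard divergence as an incompatibility between the reinforcement learning (RL) algorithm and the function approximator, which can be repaired on either side. They gave eigenvalue conditions for the convergence of synchronous updates, for which an exact criterion is now available [18]. They also found a universal constant learning rate for the residual gradient algorithm with grid-based linear interpolation. Like the later gradient TD methods [16], this repair replaces the algorithm. It leaves open for which approximators the eigenvalue conditions hold for TD(0) itself. Local features such as tile coding are natural candidates, given their success in on-policy learning [15].

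The known guarantees do not settle this question. Averagers are safe for all dynamics [8], but a least-squares fit with overlapping features is in general not an averager. Other results adapt the features [7] or the sampling distribution [9] to the dynamics, assume reversibility [12], or require a diagonally dominant kernel matrix [1]. A sufficiently large weight decay enforces convergence [5], but regularised solutions can be worthless [10]. Error bounds for fitted value iteration use concentrability coefficients [11]. Near an attracting equilibrium of a deterministic system these are infinite once the discount factor is close to one.

In this paper we prove that TD(0) is compatible with two standard families of local features whenever the dynamics are continuously differentiable, the sampling density is continuous and positive near the successor states, and the resolution is high enough. For Matérn kernels this holds for the unmodified expected update. For overlapping grids it holds with any positive weight decay. The system may be deterministic, dissipative, chaotic or non-invertible, and the discount factor is unrestricted. We know of no earlier convergence result for off-policy TD(0) that covers all such systems with features that are not averagers.

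High resolution alone does not explain the result. A deterministic transition does not smooth the value function, so a single regression step can amplify errors by the same factor at every resolution. We show that these amplifications do not compound. At small scales the dynamics are affine and regression is a convolution, and a product of linearly distorted convolutions is governed by its Fourier transform. Two counterexamples show that convergence can be lost if either property fails.

## 2 A Framework for TD(0) in Continuous State Spaces

The state space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and functions on it are identified with periodic functions on $\mathbb R^d$. The evaluated policy has transition operator $P$, bounded rewards with expectation $r(x)$, and discount factor $\gamma\in[0,1)$. Its value function $V$ is the bounded solution of $V=r+\gamma PV$. Start states are drawn from a density $\rho\le\bar\rho$. We write $\|\cdot\|_\infty$ for the supremum over the torus and $\|\cdot\|_Z$ for the supremum over a set $Z$.

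**Assumption 1** *There are a compact set $Z$ that contains all successor states and an open set $O\supseteq Z$ such that*

*(a) $\rho$ is continuous and positive on $O$, and $r$ is continuous on $O$;*

*(b) for $x\in O$,*
$$Pv(x)=\int v(f_\omega(x))\,p(x,\omega)\,\lambda(d\omega).$$
*Here the maps $f_\omega:O\to Z$ are measurable in $\omega$ and have uniformly bounded, uniformly equicontinuous derivatives, and the probability density $p(x,\cdot)\in L^1(\lambda)$ depends continuously on $x$.*

Part (b) covers every deterministic $C^1$ system on the torus, such systems with arbitrary additive noise, and continuous stochastic policies that choose among finitely many such systems. A bounded region of $\mathbb R^d$ is covered by letting $\rho$ vanish outside it, provided that the successor states stay away from its boundary.

For a feature map $\varphi$ and $m$ transitions $(x_i,z_i,r_i)$, synchronous TD(0) with weight decay $\eta\ge0$ is
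$$w^{n+1}=w^n+\alpha\Big(\frac1m\sum_{i=1}^m\varphi(x_i)\big[r_i+\gamma\varphi(z_i)^Tw^n-\varphi(x_i)^Tw^n\big]-\eta w^n\Big).\tag{1}$$
Replacing the mean by the expectation gives
$$w^{n+1}=w^n+\alpha\big((A-\eta)w^n+b\big),\qquad A=\int\varphi\,(\gamma P\varphi-\varphi)^T\rho\,dx,\quad b=\int\varphi\,r\rho\,dx.\tag{2}$$
The case $\eta=0$ is ordinary TD(0). We put $V^n=\varphi^Tw^n$ and consider two approximators of resolution $h\le1$.

**(K) Matérn kernels.** Let $\nu>\max\{1,d/2\}$, and let $k$ have the Fourier transform $\hat k(\xi)=(1+|\xi|^2)^{-\nu}$. This function is positive and continuous, decays exponentially, and has integral one. The features take values in a separable Hilbert space, and $\varphi(x)^T\varphi(x')$ is the periodisation of $h^{-d}k((x-x')/h)$. For $d\ge2$ the choice $\nu=(d+1)/2$ gives the Laplace kernel.

**(G) Overlapping grids.** Let $\phi\ge0$ be compactly supported and Riemann integrable, with $\sum_{j\in\mathbb Z^d}\phi(x-j)=1$. For integers $q\ge1$ and $N=1/h$, the features are the periodisations of
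$$\varphi_j(x)=(qh)^{-d/2}\,\phi(x/h-j/q),\qquad j\in\{0,\dots,qN-1\}^d.$$
They form $q^d$ shifted copies of a grid of width $h$. The indicator of the unit cube gives tile coding. The hat function of the Kuhn triangulation gives grid-based linear interpolation.

For $\eta>0$ let $R_\eta y=\varphi^Tw$ be the ridge regression of a function $y$, where $w$ minimises $\int(\varphi^Tw-y)^2\rho\,dx+\eta|w|^2$.

## 3 Convergence Results

Our first theorem concerns kernel features and includes unmodified TD(0). All proofs are given in the appendix.

**Theorem 1** *Let Assumption 1 hold and use the features (K). There are $h_0>0$ and $C$, independent of the rewards, such that the following holds for all $h\le h_0$, all $\eta\ge0$, all $w^0$ and all learning rates*
$$0<\alpha\le\frac1{\bar\rho+\eta}.\tag{3}$$

*(a) If $\eta=0$, then iteration (2) satisfies $\|V^n-V\|_Z\to0$.*

*(b) If $\eta>0$, then (2) converges geometrically, and the limit $V_\eta$ of $V^n$ satisfies*
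$$\|V_\eta-V\|_Z\le C\,\|R_\eta V-V\|_Z.$$
*The right-hand side tends to zero as $\eta\to0$.*

By part (b), off-policy bootstrapping loses only a constant factor against regression on the true values. The second theorem treats finitely many features. Let $V_{\max}=\|r\|_\infty/(1-\gamma)$.

**Theorem 2** *Use the features (G) and let $\eta>0$. There is a $q_0$, depending only on $\phi,\gamma,\eta$ and $\bar\rho$, with the following property. For every problem that satisfies Assumption 1 there is an $h_0>0$ such that (2) converges for all $q\ge q_0$, $h\le h_0$, all $w^0$ and all learning rates (3). The iteration matrix has spectral radius at most $1-\alpha\eta/2$, and the limit $V_\eta$ satisfies*
$$\|V_\eta-V\|_Z\le\frac{2\eta\,V_{\max}}{(1-\gamma)\min_Z\rho}.$$

Thus the learning rate and the number of grids are universal, and only the resolution depends on the dynamics. For positive decay both theorems carry over to a fixed set of transitions, which is the setting of [13].

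**Corollary 1** *In the situation of Theorem 1(b) or Theorem 2, draw the transitions independently with $x_i\sim\rho$. With probability one, iteration (1) converges for all sufficiently large $m$, and its limit tends to that of (2) as $m\to\infty$.*

For fitted value iteration the kernel need not even be narrow.

**Corollary 2** *Let Assumption 1 hold and use the features (K) with any $h\le1$. For all sufficiently small $\eta>0$ the iteration $v\leftarrow R_\eta(r+\gamma Pv)$ converges uniformly on $Z$, and its limit obeys the bound of Theorem 1(b).*

The idea of the proofs is as follows. If $s$ is an eigenvalue of $A$, the associated function solves $v=\gamma R_sPv$, where $R_s$ is ridge regression with the complex parameter $s$. Near a point $x$, the operator $R_s$ is almost a convolution with a kernel $G$ whose Fourier transform is, up to scaling,
$$\frac{\rho(x)\hat k}{s+\rho(x)\hat k}.$$
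This is a complex version of Silverman's equivalent kernel [14]. Since $\hat k\ge0$, the transform has modulus at most one when $\operatorname{Re}s\ge0$. The amplification in one step, however, is $\|G\|_1$, which can exceed $1/\gamma$.

Along a trajectory, $n$ steps produce a convolution of $n$ such kernels, each distorted by a product of Jacobians. Lemma 1 shows that the norm of this convolution grows subexponentially, *uniformly over all distortions*. Any discount therefore prevails in the end, and $v=0$. For a single undistorted kernel the lemma is the Beurling–Gelfand spectral radius formula [6]. Freezing coefficients and estimating $L^1$ norms through Sobolev norms of the symbol are classical techniques for difference schemes [4].

## 4 Two Counterexamples

Finitely many grids are only approximately invariant under shifts. The first example shows that the remaining aliasing can destroy convergence for a linear system with uniform sampling. One may think of a wheel with angle $x_1$ and velocity $x_2$ that is braked to rest in one step.

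**Proposition 1** *Let $d=2$, $\rho\equiv1$ and $\gamma>\pi^2/12\approx0.822$. Use the features (G) for linear interpolation, with any fixed $q\ge1$. There are an integer $t$ and an $\eta_0>0$ such that for the dynamics*
$$f(x_1,x_2)=(x_1+tx_2,\,0)$$
*and all sufficiently small $h$, the matrix $A$ has an eigenvalue with real part greater than $\eta_0$. Hence (2) diverges for all $\alpha>0$, all $\eta\le\eta_0$ and almost all $w^0$.*

So the decay in Theorem 2 cannot be omitted, and the number of grids must grow as the decay tends to zero. In particular, refinement does not make ordinary TD(0) compatible with a single interpolation grid.

The second example shows that Theorem 1 depends on differentiability.

**Proposition 2** *Let $d=1$ and $\rho\equiv1$, and use the features (K) with $\eta=0$. There are a discount factor $\gamma<1$ and deterministic Lipschitz dynamics with the following property. For every $h\le1$ and every $\alpha>0$ there is a continuous reward for which the iterates $V^n$, started at zero, are unbounded.*

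## 5 Conclusions

For continuously differentiable dynamics, the sampling density of TD(0) need not be matched to the policy. It suffices that it is bounded, and continuous and positive near the successor states, provided that the features are narrow Matérn kernels, or fine overlapping grids combined with weight decay. This holds for every discount factor below one and with a universal constant learning rate.

The results are qualitative in the resolution. Our proof gives no practical value for $h_0$, which may be very small for long horizons. They also concern policy evaluation only. Greedy policies generally produce discontinuous dynamics, and Proposition 2 indicates that a different argument would be needed for them.

## Appendix

Functions and measures may be complex. For a measure $\tau$ on $\mathbb R^d$ and a matrix $J$, let $J_\#\tau$ be the image of $\tau$ under $u\mapsto Ju$, and let $\|\tau\|$ be the total variation. Integrable functions are regarded as measures.

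**Lemma 1** *Let $\mathcal G\subset L^1(\mathbb R^d)$ be compact, and let $\beta\ge1$ satisfy $\|\hat G\|_\infty\le\beta$ for all $G\in\mathcal G$. Put*
$$B_n=\sup\big\|(J_1)_\#G_1*\dots*(J_n)_\#G_n\big\|,$$
*where the supremum is over all $G_i\in\mathcal G$ and all real $d\times d$ matrices $J_i$. Then $\limsup B_n^{1/n}\le\beta$.*

**Proof:** Fix $\varepsilon>0$. Functions with Fourier transform in $C_c^\infty$ are dense in $L^1$. Hence there is a finite set $\mathcal G'$ of such functions, with $\|\hat G'\|_\infty\le\beta+\varepsilon$, that approximates every element of $\mathcal G$ within $\varepsilon$. Let their transforms be supported in $|\xi|\le R$. Below, $C$ depends only on $\mathcal G'$ and $d$.

First let $\tau=(J_1)_\#G_1*\dots*(J_j)_\#G_j$ with all $G_i\in\mathcal G'$. This measure is carried by the sum of the ranges of the $J_i$, which has some dimension $e$. If $e=0$, then $\|\tau\|=\prod|\hat G_i(0)|\le(\beta+\varepsilon)^j$. Otherwise we map this subspace isomorphically onto $\mathbb R^e$, which preserves $\|\tau\|$. The isomorphism can be chosen so that the new matrices satisfy $\sum J_iJ_i^T=I_e$. Then
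$$\hat\tau(\xi)=\prod_i\hat G_i(J_i^T\xi),\qquad\sum_i|J_i^T\xi|^2=|\xi|^2.$$
It follows that $\|J_i\|\le1$ and that $\hat\tau$ vanishes for $|\xi|>R\sqrt j$. By the product rule, its derivatives of order at most $d$ are bounded by $Cj^d(\beta+\varepsilon)^j$. Since $d>e/2$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|\tau\|\le C\|\hat\tau\|_{H^d}\le Cj^{2d}(\beta+\varepsilon)^j.$$

For general $G_i\in\mathcal G$ write $G_i=G_i'+E_i$ with $G_i'\in\mathcal G'$ and $\|E_i\|_1\le\varepsilon$, and expand the convolution. Convolution is commutative, and taking images does not increase the norm. Therefore
$$B_n\le Cn^{2d}\sum_{j=0}^n\binom nj(\beta+\varepsilon)^j\varepsilon^{n-j}=Cn^{2d}(\beta+2\varepsilon)^n.\qquad\square$$

**Notation.** We treat (K) and (G) together. Put $\theta=(1+\gamma)/2$ and
$$\mathcal C=\{s\in\mathbb C:\ |s+t|<\theta t\text{ for some }t\in(0,\bar\rho]\}.$$
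This open set is bounded by two segments from the origin and a circular arc. We call $s$ *admissible* if $s\notin\mathcal C\cup\{0\}$ and, in case (G), $|s|\ge\eta/2$. For admissible $s$,
$$t\le2|s+t|\quad\text{and}\quad|s|\le3|s+t|\qquad(0\le t\le\bar\rho).\tag{4}$$
Define a length $\ell\le h$ and an exponent $M$ by
$$\text{(K): }\ \ell=h\min\{1,|s|/\bar\rho\}^{1/(2\nu)},\ \ M=\nu;\qquad\text{(G): }\ \ell=h,\ \ M=d.$$
Let $L^1_M$ be the convolution algebra with norm $\int|G(u)|(1+|u|)^Mdu$. Fix $\delta>0$ such that the closed $2\delta$-neighbourhood of $Z$ lies in $O$, and let $a_0>0$ be the minimum of $\rho$ on it.

The symbol $o(1)$ denotes a quantity that tends to zero as $\ell\to0$, uniformly in $h$, $q$, admissible $s$ and the points involved. Constants $C$ do not depend on $h,q,s$ or the rewards. In case (K) they do not depend on $\eta$. In case (G) they depend only on $\phi,\gamma,\eta,\bar\rho$, so that the dynamics enter only through the $o(1)$ terms.

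Let
$$Ky(x)=\int_{\mathbb T^d}\varphi(x)^T\varphi(x')\,y(x')\,dx',\qquad K_0y(x)=\int_{\mathbb R^d}k(u)\,y(x+hu)\,du.$$
In case (K) we have $K=K_0$ and set $\varepsilon_q=0$. In case (G) we define $k(u)=\int\phi(c)\phi(c+u)\,dc$, so that $\hat k=|\hat\phi|^2$. Here $Ky(x)=\int k_q(x/h,u)\,y(x+hu)\,du$ with
$$k_q(c,u)=q^{-d}\sum_{j\in\mathbb Z^d}\phi(c-j/q)\,\phi(c+u-j/q).$$
These Riemann sums converge to $k(u)$ uniformly in $(c,u)$, and they vanish outside a fixed bounded set of $u$. Hence
$$\varepsilon_q:=\sup_c\|k_q(c,\cdot)-k\|_{L^1_M}\to0\qquad(q\to\infty).$$
In both cases $k$ is even, $0\le\hat k\le1=\hat k(0)$, and $|\varphi(x)|^2\le Ch^{-d}$.

The kernel of $K$ is symmetric and nonnegative, and $K1=1$. So $K$ has norm one on $L^2$, and $\Sigma=\int\varphi\varphi^T\rho\,dx$ has its spectrum in $[0,\bar\rho]$. For admissible $s$ and bounded $y$ we can thus define
$$R_sy=\varphi^T(s+\Sigma)^{-1}\int\varphi\,y\rho\,dx.$$
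The function $v=R_sy$ is the unique bounded solution of
$$sv=K\big(\rho(y-v)\big).\tag{5}$$
By (4) we have $\sqrt t/|s+t|\le\sqrt{6/|s|}$ on $[0,\bar\rho]$, and the spectral theorem gives
$$\|R_sy\|_\infty\le Ch^{-d/2}|s|^{-1/2}\|y\|_\infty.\tag{6}$$

**Lemma 2** *For admissible $s$ and $a\in[a_0,\bar\rho]$, the operator $s+aK_0$ is invertible on bounded functions, and*
$$aK_0(s+aK_0)^{-1}y(x)=\int G_{s,a}(u)\,y(x+\ell u)\,du.$$
*The kernels $G_{s,a}$ lie in a compact set $\mathcal G\subset L^1_M$ on which $\|\hat G\|_\infty\le1/\theta$. They satisfy*
$$\int G_{s,a}=\frac a{s+a},\qquad\|G_{s,a}-G_{s,a'}\|_1\le C\,\frac{|a-a'|}a.$$
*In case (G) the set $\mathcal G$ depends only on $\phi,\gamma,\eta,\bar\rho$.*

**Proof:** The number $\sigma=s/a\ne0$ satisfies $|\sigma+t|\ge\theta t$ for $t\in[0,1]$. By Wiener's lemma for $L^1_M$ [6], the spectrum of $k$ in this algebra is the closure of the range of $\hat k$, which lies in $[0,1]$. Hence $\sigma+k$ is invertible after adjoining a unit. The element $g_\sigma=k*(\sigma+k)^{-1}$ has transform $\hat k/(\sigma+\hat k)$, of modulus at most $1/\theta$. The kernel $G_{s,a}$ is its rescaling, with $\hat G_{s,a}(\xi)=\hat g_\sigma(h\xi/\ell)$. This gives the representation and the integral.

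The map $\sigma\mapsto g_\sigma$ is continuous off $[-1,0]$ and tends to zero at infinity. This proves compactness in case (G), where $|\sigma|\ge\eta/(2\bar\rho)$. It also proves compactness in case (K) for $|s|\ge\bar\rho$.

In case (K) with $|s|<\bar\rho$, put $t=\ell/h$ and $c=\bar\rho s/(a|s|)$. Then
$$\hat G_{s,a}(\xi)=\frac1{1+c\,(t^2+|\xi|^2)^\nu}.\tag{7}$$
Admissibility gives $|1+s/|s||\ge\theta$. So $c$ stays in a compact subset of $\mathbb C\setminus(-\infty,0]$, and $|1+cu|\ge(1+u)/C$ for $u\ge0$. Since $\nu>1$, there is an integer $j$ with $\nu+d/2<j<2\nu+d/2$. The derivatives of (7) up to order $j$ are bounded by $C(1+|\xi|^{2\nu-j})$ for $|\xi|\le1$ and by $C|\xi|^{-2\nu}$ for $|\xi|>1$. This bound is square integrable. By dominated convergence, (7) extends continuously in $H^j$ to the compact range of $(t,c)$, including $t=0$. Compactness follows from $\|G\|_{L^1_M}\le C\|\hat G\|_{H^j}$.

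The last estimate follows from the identity $\hat G_{s,a}-\hat G_{s,a'}=(1-a'/a)\,\hat G_{s,a}(1-\hat G_{s,a'})$. $\square$

For $x$ within distance $\delta$ of $Z$, write $G_x=G_{s,\rho(x)}$ and
$$\tilde R_sy(x)=\int G_x(u)\,y(x+\ell u)\,du.$$

**Lemma 3** *If $\varepsilon_q$ is below a suitable constant, then*
$$\|R_sy-\tilde R_sy\|_Z\le(C\varepsilon_q+o(1))\,\|y\|_\infty.$$

**Proof:** Let $v=R_sy$. Put $W(x)=(1+\operatorname{dist}(x,Z)/\ell)^M$ and $B=\sup|y-v|/W<\infty$. Note that $W(x+\ell u)\le W(x)(1+|u|)^M$.

Fix $x$ within distance $\delta$ of $Z$, and put $a=\rho(x)$ and $T=aK_0(s+aK_0)^{-1}$. Adding $aK_0v$ to both sides of (5) and applying $(s+aK_0)^{-1}=(I-T)/s$ yields
$$v=Ty+T\big((\rho/a-1)(y-v)\big)+s^{-1}(I-T)(K-K_0)\big(\rho(y-v)\big).$$
We evaluate this at $x$. The first term is $\tilde R_sy(x)$. The second is bounded by
$$BW(x)\int|G_x(u)|\,\big|\rho(x+\ell u)/a-1\big|\,(1+|u|)^Mdu=o(1)\,BW(x).$$
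Here we used that $\rho$ is bounded, that it is uniformly continuous near $Z$, and that the compact set $\mathcal G$ has uniformly small tails in $L^1_M$. The third term occurs only in case (G), where $|s|\ge\eta/2$ and $\ell=h$, and it is bounded by $C\varepsilon_qBW(x)$. Thus
$$|v(x)-\tilde R_sy(x)|\le(C\varepsilon_q+o(1))\,BW(x).\tag{8}$$
For small $\varepsilon_q$ and $\ell$ this gives $|y-v|/W\le C\|y\|_\infty+B/2$ at these points.

At all other points $W\ge(\delta/\ell)^M$. In both cases $\ell^M|s|^{-1/2}\le Ch^M$, so (6) gives
$$|y-v|/W\le\big(1+C\delta^{-M}h^{M-d/2}\big)\|y\|_\infty.$$
The factor $\delta^{-M}h^{M-d/2}$ is bounded in case (K) and is $o(1)$ in case (G). Together the two estimates show $B\le C\|y\|_\infty$ for small $\ell$. As $W=1$ on $Z$, the claim follows from (8). $\square$

Since $Pv$ depends only on the restriction of $v$ to $Z$, we can regard $R_sP$ as an operator on bounded functions on $Z$.

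**Lemma 4** *There are $n,q_0,C$ and $\ell_0>0$ such that for admissible $s$ with $\ell\le\ell_0$, and for $q\ge q_0$ in case (G),*
$$\|(\gamma R_sP)^n\|\le\tfrac12,\qquad\|(I-\gamma R_sP)^{-1}\|\le C.$$
*No such $s$ belongs to the spectrum of $A$. In case (G), $n,q_0$ and $C$ depend only on $\phi,\gamma,\eta,\bar\rho$.*

**Proof:** As $\gamma/\theta<1$, Lemmas 1 and 2 provide an $n$ with $\gamma^nB_n\le1/4$. We fix this $n$.

We first linearise one transition. For $z\in Z$, and uniformly for $u$ in bounded sets, we claim that
$$(P\tilde R_sy)(z+\ell u)=\iint p(z,\omega)\,G_{f_\omega(z)}(u')\,y\big(f_\omega(z)+\ell(Df_\omega(z)u+u')\big)\,du'\,\lambda(d\omega)+o(1)\|y\|_\infty.\tag{9}$$
Indeed, $z+\ell u\in O$ for small $\ell$, so Assumption 1(b) applies. In the resulting expression we make three replacements:

- $p(z+\ell u,\cdot)$ by $p(z,\cdot)$, using continuity in $L^1(\lambda)$;
- $G_{f_\omega(z+\ell u)}$ by $G_{f_\omega(z)}$, using Lemma 2 and the continuity of $\rho$;
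- $f_\omega(z+\ell u)$ by $f_\omega(z)+\ell Df_\omega(z)u$ in the argument of $y$.

The first two cost $o(1)\|y\|_\infty$. The third amounts to a translation of $u'$ by $o(1)$. It has the same cost, because translation is continuous in $L^1$, uniformly on $\mathcal G$. This proves (9). For arbitrary $u$ the error in (9) is at most $C\|y\|_\infty$.

Now let $1\le j\le n$ and $x\in Z$. We claim that $(\tilde R_sP)^{j-1}\tilde R_sy(x)$ equals, up to $o(1)\|y\|_\infty$, a probability average of expressions
$$\int y(z+\ell u)\,\tau(du),\qquad z\in Z,\quad\tau=(J_1)_\#G_1*\dots*(J_j)_\#G_j,$$
where $G_i\in\mathcal G$ and each $J_i$ is a product of fewer than $j$ Jacobians. For $j=1$ this is the definition of $\tilde R_s$. For the induction step, apply the claim to $P\tilde R_sy$ in place of $y$. The Jacobians are bounded, so the measures $|\tau|$ have uniformly bounded mass and first moment. We may therefore integrate (9) against $\tau$. This replaces $z$ by $f_\omega(z)$ and $\tau$ by $(Df_\omega(z)_\#\tau)*G_{f_\omega(z)}$, averaged over $\omega$ with density $p(z,\cdot)$. Linear images commute with convolution, so the new measure has the required form.

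Taking $j=n$ and $y=Pv$ gives $\|(\tilde R_sP)^n\|\le B_n+o(1)$. By Lemma 3, $\|R_sP\|\le C$ and
$$\|(\gamma R_sP)^n\|\le\tfrac14+C\varepsilon_q+o(1).$$
Choosing first $q_0$ and then $\ell_0$ proves the first bound. The second follows from the Neumann series.

The operator $A$ is compact, so a nonzero spectral value is an eigenvalue. Let $Aw=sw$ and $v=\varphi^Tw$. Then $sv=K(\rho(\gamma Pv-v))$, which means $v=\gamma R_sPv$. Hence $v=0$ on $Z$, and so $Pv=0$. The eigenvalue equation becomes $(s+\Sigma)w=0$, which forces $w=0$. $\square$

**Proof of Theorem 1:** Take $h_0=\min\{1,\ell_0\}$. By Lemma 4 the spectrum of $A$ lies in $\mathcal C\cup\{0\}$. If $|s+t|\le\theta t$ with $0\le t\le\bar\rho$, then (3) gives
$$|1+\alpha(s-\eta)|\le1-\alpha\eta-\alpha(1-\theta)t.\tag{10}$$
Moreover, for every bounded $y$ that is continuous on $O$,
$$\|R_sy-y\|_Z\to0\qquad\text{as }s\to0\text{ through admissible values.}\tag{11}$$
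This follows from Lemma 3, because $\ell\to0$, the kernels $G_x$ have uniformly small tails, and $\int G_x\to1$ uniformly on $Z$.

(b) By (10) the iteration has spectral radius at most $1-\alpha\eta$, so it converges geometrically. Its limit satisfies $\eta V_\eta=K(\rho(r+\gamma PV_\eta-V_\eta))$, that is,
$$V_\eta=R_\eta(r+\gamma PV_\eta).\tag{12}$$
Inserting $r=V-\gamma PV$ gives $(I-\gamma R_\eta P)(V_\eta-V)=R_\eta V-V$. Lemma 4 and (11) complete this part.

(a) Define $Lv=K(\rho(\gamma Pv-v))$ on bounded functions. The errors $e^n=V^n-V$ satisfy $e^n=(I+\alpha L)^ne^0$. The operators $L$ and $A$ are products of the same two bounded maps in opposite orders, so they have the same nonzero spectrum.

For admissible $s$ let $u=(s-L)^{-1}e^0$. Then $u-e^0/s$ solves (5) with $y=\gamma Pu-e^0/s$, and therefore
$$(I-\gamma R_sP)u=(e^0-R_se^0)/s.$$
The function $e^0$ is continuous on $O$, because $P$ maps $C(Z)$ to functions continuous on $O$. Lemma 4 and (11) thus give $\|u\|_Z\le\psi(|s|)/|s|$, with a bounded nondecreasing function $\psi$ that tends to zero at zero.

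Let $\Gamma_n$ be the boundary of $\mathcal C\cup\{|s|<1/n\}$. It consists of admissible points and encloses the spectrum of $L$, so
$$e^n=\frac1{2\pi i}\oint_{\Gamma_n}(1+\alpha s)^n(s-L)^{-1}e^0\,ds.$$
On the small circle $|1+\alpha s|^n\le\exp(\alpha)$. On $\partial\mathcal C$, inequality (10) and $|s|\le2t$ give $|1+\alpha s|\le\exp(-c|s|)$ with $c=\alpha(1-\theta)/2$. The arc of $\partial\mathcal C$ stays away from zero, so its contribution is exponentially small. The small circle and the two segments contribute at most a constant times
$$\psi(1/n)+\int_1^\infty\exp(-ct)\,\psi(t/n)\,\frac{dt}t$$
to $\|e^n\|_Z$. This tends to zero by dominated convergence. $\square$

**Proof of Theorem 2:** By Lemma 4, for $q\ge q_0$ and small $h$ every eigenvalue of $A$ lies in $\mathcal C$ or has modulus below $\eta/2$. Together with (10) this bounds the spectral radius by $1-\alpha\eta/2$. The limit again satisfies (12).

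Let $\tilde V\in C(Z)$ be the solution of the contractive equation
$$\tilde V=\frac\rho{\rho+\eta}\,(r+\gamma P\tilde V)\quad\text{on }Z.$$
Comparison with the Bellman equation gives
$$\|\tilde V-V\|_Z\le\frac{\eta V_{\max}}{(1-\gamma)\min_Z\rho}.$$
The function $y=r+\gamma P\tilde V$ is bounded by $V_{\max}$, is continuous on $O$, and does not depend on $h$. As $\int G_x=\rho(x)/(\rho(x)+\eta)$ for $s=\eta$, we have $\tilde R_\eta y\to\tilde V$ uniformly on $Z$ as $h\to0$. By (12),
$$(I-\gamma R_\eta P)(V_\eta-\tilde V)=R_\eta y-\tilde V\quad\text{on }Z.$$
Lemmas 3 and 4 now yield $\|V_\eta-\tilde V\|_Z\le(C\varepsilon_q+o(1))V_{\max}$. After enlarging $q_0$ and reducing $h_0$, this is at most $\eta V_{\max}/\bar\rho$. Adding the two errors proves the bound. $\square$

**Proof of the corollaries:** By the strong law of large numbers in a separable Hilbert space, the empirical versions of $A$ and $b$ in (1) converge almost surely, the former in Hilbert–Schmidt norm. The spectral radius is upper semicontinuous, and the fixed point $(\eta-A)^{-1}b$ depends continuously on $A$ and $b$. This proves Corollary 1.

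For Corollary 2 take $s=\eta$. Then $\ell\le\ell_0$ for small $\eta$, whatever the value of $h\le1$. By Lemma 4, $n$ steps of the iteration form a contraction on $Z$. Its fixed point solves (12), and the error bound follows as in Theorem 1(b). $\square$

**Proof of Proposition 1:** We measure lengths in units of $h$, which does not change $f$. The hat function has the transform
$$\hat\phi(\xi)=S(\xi_1)S(\xi_2)S(\xi_1+\xi_2),\qquad S(\vartheta)=\frac{\sin(\vartheta/2)}{\vartheta/2}.$$
For $\xi=(\xi_1,t\xi_1)$ with $\xi_1\in2\pi\mathbb Z/N$, put $w_j=e^{i\xi\cdot j/q}$ and
$$v(x)=q^{-2}\sum_{j\in\mathbb Z^2}w_j\,\phi(x-j/q)=e^{i\xi\cdot x}p_\xi(x).$$
This formula defines $p_\xi$ for every $\xi\in\mathbb R^2$. It is jointly continuous in $(\xi,x)$ and has period $1/q$ in each coordinate of $x$, with Fourier coefficients $\hat\phi(\xi+2\pi ql)$, $l\in\mathbb Z^2$.

Since $t$ is an integer, both $v$ and $v\circ f$ are multiplied by $w_j$ when $x$ is shifted by $j/q$. Also $\xi\cdot f(x)=\xi\cdot x$. Hence $w$ is an eigenvector of $A$ with eigenvalue
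$$s=\int\phi(x)\,e^{i\xi\cdot x}\big(\gamma p_\xi(f(x))-p_\xi(x)\big)\,dx.$$
Fix $\vartheta\notin2\pi\mathbb Z$. As $\xi\to(0,\vartheta)$, the function $p_\xi$ converges uniformly to
$$\sum_{l\in\mathbb Z}c_l\,e^{2\pi iqlx_2},\qquad c_l=\frac{4\sin^2(\vartheta/2)}{(\vartheta+2\pi ql)^2}.$$
The second coordinate of $f$ is zero. So $s$ converges, uniformly in $t$, to
$$s_\vartheta=\gamma c_0\sum_lc_l-\sum_lc_l^2.$$
For $\vartheta\to\pi q$,
$$\frac{c_0\sum c_l}{\sum c_l^2}\to\frac{\sum(2l+1)^{-2}}{\sum(2l+1)^{-4}}=\frac{\pi^2/4}{\pi^4/48}=\frac{12}{\pi^2}.$$
We can therefore choose $\vartheta$ with $s_\vartheta>0$, and we set $\eta_0=s_\vartheta/2$. Fix a large $t$ and let $\xi_1$ be a multiple of $2\pi/N$ closest to $\vartheta/t$. Then $\operatorname{Re}s>\eta_0$ for all large $N$, and $|1+\alpha(s-\eta)|>1$ for $\eta\le\eta_0$. $\square$

**Proof of Proposition 2:** As $\rho\equiv1$, the operator $R_s$ is exactly the convolution of Lemma 2. By (7), its kernel $G_{s,1}$ converges in $L^1$, as $s\downarrow0$, to the real even function $g$ with $\hat g(\xi)=1/(1+|\xi|^{2\nu})$. We have $1-\hat g(\xi)=o(\xi^2)$ at zero, which is impossible for a probability density. Hence $\|g\|_1>\int g=1$, and for a large $R$
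$$\kappa_0:=\tfrac12\|g(R-\cdot)-g(-R-\cdot)\|_1>1.$$

For a measurable map $F:\mathbb R\to[-R,R]$, define the operator $T_Fv=g*(v\circ F)$ on $C[-R,R]$. Let $F_0(x)=R$ where $g(R-x)>g(-R-x)$, and $F_0(x)=-R$ elsewhere. Then $T_{F_0}$ has rank two, with simple eigenvalues $1$ and $\kappa_0$. Moreover,
$$\|T_F-T_{F_0}\|\le2\sup_{|y|\le R}\int_{F\ne F_0}|g(y-x)|\,dx.$$
This can be made arbitrarily small with a Lipschitz map $F$ that has compact support in $\mathbb R\setminus\{0\}$. It suffices to let $F$ agree with $F_0$ on all of a long interval except a set of small measure. For such an $F$, the real operator $T_F$ has a simple real eigenvalue $\kappa>1$. So there is a nonzero measure $\tau$ on $[-R,R]$ with $\tau(T_Fv)=\kappa\,\tau(v)$ for all $v$.

Set $\gamma=1/\kappa$ and
$$f(x)=\sum_i\ell_iF(x/\ell_i)\qquad(|x|\le\tfrac12).$$
The scales $\ell_i$ are chosen with $\ell_{i+1}/\ell_i\to0$, and so that the summands have disjoint supports in $(-\frac12,\frac12)$. Then $f$ is a Lipschitz map of the circle. For every $x\ne0$ we have $f(\ell_ix)/\ell_i=F(x)$ for all large $i$.

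Fix $h$ and $\alpha$. Put $s_i=(\ell_i/h)^{2\nu}$ and $\tau_i(v)=\int v(\ell_ix)\,\tau(dx)$. By dominated convergence and $G_{s_i,1}\to g$,
$$\big|\tau_i(\gamma R_{s_i}Pv)-\tau_i(v)\big|\le\varepsilon_i\|v\|_\infty\quad\text{for all }v\in C(\mathbb T),\qquad\varepsilon_i\to0.\tag{13}$$

Suppose that the iterates $V^n$ are bounded for every continuous reward. By the uniform boundedness principle, $\|V^n\|_\infty\le C\|r\|_\infty$. The same bound then holds for the average
$$U_i=(1-c)\sum_{n\ge0}c^nV^n,\qquad c=1/(1+\alpha s_i).$$
Summing the recursion, with $V^0=0$, gives $s_iU_i=K(r+\gamma PU_i-U_i)$, that is, $U_i=R_{s_i}r+\gamma R_{s_i}PU_i$. Applying $\tau_i$ and using (13), we obtain
$$|\tau_i(R_{s_i}r)|\le C\varepsilon_i\|r\|_\infty\quad\text{for all continuous }r.$$
Now choose continuous $v_i$ with $\|v_i\|_\infty\le1$ and $|\tau_i(v_i)|\ge\|\tau\|/2$, and take $r=\gamma Pv_i$. By (13) the left-hand side is at least $\|\tau\|/2-\varepsilon_i$. This is a contradiction for large $i$. $\square$
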